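# Separating Systematic from Idiosyncratic Volatility When Factor Loadings Move: Optimal Rates and a Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Large volatility matrices are usually estimated from noisy high-frequency prices by assuming that the integrated factor component has the same low rank as the spot component. This forces the loading space to be constant in time. We remove the restriction and determine how accurately the idiosyncratic integrated volatility matrix can then be recovered. The data are $n$ synchronous observations of $p$ continuous driftless log-prices, with $p\ge n^{1/2}$, $\log p=n^{o(1)}$, a fixed number of pervasive latent factors, and independent noise with four moments. The loadings are bounded adapted processes with Hölder exponent $H$ in the sense of moments. The factor and idiosyncratic volatilities are bounded but need no regularity in time. We prove that the entrywise minimax rate is $n^{-1/4}$ for $H\ge 1/3$ and $n^{-3H/(6H+2)}$ for $H<1/3$. For $H>1/3$, which covers Itô loadings with bounded coefficients, the minimax rate in the maximum norm is $(\log p)^{1/2}n^{-1/4}$, as for constant loadings. The upper bound comes from a fast and deliberately noisy recursive hedge. The lower bound comes from a loading that reacts to past returns so that factor risk looks idiosyncratic.

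**Key words and phrases:** Idiosyncratic volatility; microstructure noise; minimax rate; pre-averaging; time-varying loadings

## 1 Introduction

Under microstructure noise, the integrated volatility of an asset can be estimated from $n$ prices at the rate $n^{-1/4}$, for example by pre-averaging (Jacod et al., 2009), and this rate is optimal (Gloter and Jacod, 2001). For a large panel one also wants to divide the integrated volatility matrix $\Gamma$ into a systematic part $\Theta$ and an idiosyncratic part $\Sigma$. The standard tool is the POET procedure of Fan et al. (2013), which was brought to high-frequency data by Aït-Sahalia and Xiu (2017). Fan and Kim (2018) combined it with a robust pre-averaging estimator. With only four noise moments, they recovered all entries of $\Sigma$ at the rate $\{\log(p\vee n)\}^{1/2}n^{-1/4}$, up to an identification error that vanishes as $p$ grows. Shin et al. (2023) treated heavier tails and jumps.

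The model of Fan and Kim (2018) has a stochastic $r\times p$ loading matrix $\vartheta(t)$, but their theory assumes that $\Theta=\int_0^1\vartheta^\top\vartheta\,dt$ has rank $r$. If $\vartheta(t)$ has rank $r$, this means that its row space does not move. Empirical betas do move within the day (Andersen et al., 2021), and a single factor with Brownian loadings already gives a matrix $\Theta$ of full rank. It is therefore natural to ask how much movement is compatible with the rate $n^{-1/4}$, and what can be achieved beyond that point.

Existing work on moving loadings proceeds by localization. Kong (2018) used local principal components without noise, and Chen et al. (2020) developed local principal components for noisy and asynchronous data. In fixed dimension, Aït-Sahalia et al. (2020) estimated idiosyncratic volatility with observed factors, and Chen (2024) treated nonlinear functionals of the volatility matrix under noise. These analyses require the coefficients to be about as regular as Itô semimartingales. To our knowledge, neither the minimal regularity nor the optimal rate below it was known, even with observed factors.

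In this paper, we answer both questions for pervasive factor models with $p\ge n^{1/2}$ and $\log p=n^{o(1)}$, under Assumption 1 below. If the loadings have Hölder exponent $H$, the entrywise minimax rate for $\Sigma$ is

$$
\rho_n=\begin{cases}n^{-1/4},&1/3\le H\le1,\\ n^{-3H/(6H+2)},&0<H<1/3.\end{cases}\tag{1.1}
$$

Only the loadings need to be regular. The factor and idiosyncratic volatilities may be rough or discontinuous, and all coefficients may depend on past returns. The entries of $\Gamma$ can be estimated at the rate $n^{-1/4}$ for every $H$. Below the threshold, splitting the risk is thus strictly harder than measuring it.

The exponent reflects a difference between two kinds of error in a local beta estimate. The error caused by the Brownian motions can be correlated with later movements of the loading, so it produces bias. The error caused by microstructure noise cannot. Our estimator exchanges the first kind for the second, by updating a hedge on blocks much shorter than the usual $n^{-1/2}$. The lower bound shows that this exchange is optimal.

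Several ingredients are classical. The hedge is updated by the least mean squares rule of Widrow and Hoff (1960). Sample splitting and undersmoothing are familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988; Newey and Robins, 2018). Our treatment of heavy tails follows Catoni (2012), Fan and Kim (2018) and Shin et al. (2023). The lower bound is inspired by the whiteness of filtering innovations (Kailath, 1968).

## 2 The model set-up

On a filtered probability space with filtration $(\mathcal F_t)$, the $p$ log-prices follow

$$
dX(t)=\vartheta^\top(t)\,dW_t^*+\sigma^\top(t)\,dW_t,\qquad \vartheta(t)=S(t)\beta(t),\qquad 0\le t\le1.\tag{2.1}
$$

Here $(W^*,W)$ is an $(r+p)$-dimensional $(\mathcal F_t)$-Brownian motion, $S(t)$ is the $r\times r$ factor volatility, and $\beta(t)$ is the $r\times p$ loading matrix, with columns $\beta_i(t)$. All coefficients are progressively measurable, and $r$ is fixed and known. With $\Psi=S^\top S$ and $\varsigma=\sigma^\top\sigma$, the spot volatility matrix is $\gamma=\beta^\top\Psi\beta+\varsigma$. Its integral is

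$$
\Gamma=\Theta+\Sigma,\qquad \Theta=\int_0^1\beta^\top\Psi\beta\,dt,\qquad \Sigma=\int_0^1\varsigma\,dt .
$$

These matrices are random, and the rank of $\Theta$ is unrestricted. We observe

$$
Y(t_l)=X(t_l)+\varepsilon(t_l),\qquad t_l=l/n,\quad l=0,\dots,n.\tag{2.2}
$$

As in the theory of Fan and Kim (2018), there is no drift and the observations are synchronous. Throughout, $p=p_n$ satisfies

$$
p\ge n^{1/2},\qquad \log p=n^{o(1)}.\tag{2.3}
$$

## 3 Robust estimation of idiosyncratic volatility

We write $|\cdot|$ for the Euclidean norm and $e_i$ for the $i$-th coordinate vector. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The truncation function is $\mathcal T_\alpha(x)=\operatorname{sign}(x)\min(|x|,\alpha)$. Positive constants $c$ and $C$ depend only on $r$ and on the constants $H,K$ of Assumption 1.

Let $\bar H=\min(H,1/3)$. The estimator uses four time scales,

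$$
\kappa=\frac1{\lceil n^{1/4}\rceil},\qquad \Delta=n^{-1/2},\qquad h=n^{-3/(12\bar H+4)},\qquad \delta=h^{1+2\bar H},
$$

so that $\rho_n=h^{2\bar H}=\delta/h$. Define slow and fast weights by

$$
g_k(t)=g(t/\Delta-k),\qquad f_a(t)=g(t/\delta-a),\qquad g(x)=\sin(\pi x/2)\,\mathbf 1(0\le x\le2),
$$

for integers $k$ and $a$. They satisfy $\sum_kg_k^2=\sum_af_a^2=1$. The *span* of $g_k$ is $(k\Delta,(k+3)\Delta)$, and that of $f_a$ is $(a\delta,(a+3)\delta)$.

Divide $[0,1]$ into the windows $J_m=[m\kappa,(m+1)\kappa]$, $0\le m<1/\kappa$. Let $\mathcal K_m$ be the set of $k$ for which the span of $g_k$ lies in $J_m$. Let $\mathcal A_m$ be the set of $a$ for which the span of $f_a$ lies in $J_m$ at distance at least $3\Delta$ from its ends.

We split the ticks into four classes. For $s\in\{0,1,2,3\}$ and a function $\psi$ with values in $\mathbb R^p$ or $\mathbb R^{p\times r}$, put

$$
Z_s[\psi]=\sum_{l\equiv s\ (\mathrm{mod}\ 4)}\psi(t_l)^\top\{Y(t_{l+4})-Y(t_l)\}.
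$$

This is the observed return of the position $\psi$. For example, $Z_s[g_ke_i]$ is a pre-averaged return of asset $i$.

Fix a confidence parameter $L\ge1$ and the truncation levels

$$
\alpha_0=(\kappa\Delta/\log p)^{1/2},\qquad \alpha_1=n^{-1/4}L^{-1/2},\qquad\alpha_2=\rho_nL^{-1/2}.
$$

For each $m\ge1$ we carry out three steps. Matrices are defined for $i\le j$ and completed by symmetry.

1. **Slow hedge.** From the preceding window, compute
$$
\tilde\gamma_{ij}=\kappa^{-1}\sum_{k\in\mathcal K_{m-1}}\mathcal T_{\alpha_0}\big(Z_0[g_ke_i]\,Z_1[g_ke_j]\big).
$$
Let the columns of $\hat V$ be $r$ leading orthonormal eigenvectors of $\tilde\gamma$. The factor portfolios are $A=p^{-1/2}\hat V$, and the hedged position in asset $i$ is $w_i=(I-\hat V\hat V^\top)e_i$.

2. **Fast hedge.** Set $\xi_{i,a}=0\in\mathbb R^r$ for the first three indices of $\mathcal A_m$. For $a\in\mathcal A_m$, let
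$$
\xi_{i,a+3}=\xi_{i,a}+h^{-1}G_{i,a},\qquad G_{i,a}=Z_2[f_aA]\;Z_3[f_a(w_i-A\xi_{i,a})].\tag{3.1}
$$
Put $\xi_i(t)=\sum_{a\in\mathcal A_m}f_a(t)^2\xi_{i,a}$.

3. **Remaining factor risk.** Compute
$$
Q_{ij,m}=\frac12\sum_{k\in\mathcal K_m}\big\{Z_0[g_kw_i]\,Z_1[g_kA\xi_j]+Z_0[g_kw_j]\,Z_1[g_kA\xi_i]\big\}.
$$

The dependence of $A$, $w_i$ and $\xi_i$ on $m$ is suppressed. The estimator is

$$
\hat\Sigma_{ij}=\sum_{m\ge1}\Big\{\sum_{k\in\mathcal K_m}\mathcal T_{\alpha_1}\big(Z_0[g_kw_i]\,Z_1[g_kw_j]\big)-\mathcal T_{\alpha_2}(Q_{ij,m})\Big\}.\tag{3.2}
$$

**Assumption 1.** For some $H\in(0,1]$ and $K\ge1$:

(a) Almost surely, $K^{-1}I_r\preceq\Psi(t)\preceq KI_r$ and $\|\varsigma(t)\|_2\le K$ for all $t$.

(b) Almost surely, $\max_i|\beta_i(t)|\le K$ and $\beta(t)\beta(t)^\top\succeq K^{-1}pI_r$ for all $t$.

(c) The paths of $\beta$ are continuous, and $\|\beta_i(t)-\beta_i(u)\|_{L^q}\le Kq|t-u|^H$ for all $i,t,u$ and $q\ge1$.

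(d) The variables $\varepsilon_i(t_l)$ are mutually independent and independent of $\mathcal F_1$. They have mean zero and fourth moments at most $K$.

We denote by $\mathcal P_H$ the class of models (2.1)–(2.2) that satisfy Assumption 1.

**Remark 1.** Condition (c) holds with $H=1/2$ for continuous Itô processes with bounded coefficients. It also holds for Lipschitz functions of a fractional Brownian motion with Hurst index $H$. Compared with Fan and Kim (2018), we need no rank condition on $\Theta$ and no gaps between its leading eigenvalues. On the other hand, we require (2.3), and (a) and (b) must hold at each time.

The first theorem is a concentration inequality for (3.2).

**Theorem 3.1.** *Under (2.1)–(2.3) and Assumption 1, for large $n$, all $L\ge1$ and all $i,j$,*

$$
\Pr\Big\{|\hat\Sigma_{ij}-\Sigma_{ij}|>C\big(L^{1/2}\rho_n+L^2h^{2H}\big)\Big\}\le C(e^{-L}+p^{-4}).
$$

*Since $h^{2H}\le\rho_n$, the error at any fixed confidence level is of order $\rho_n$, uniformly over $\mathcal P_H$.*

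The second theorem shows that no estimator has a better rate.

**Theorem 3.2.** *Let $H\in(0,1]$ and assume (2.3). There is $K_0$, depending only on $r$, such that for $K\ge K_0$ and large $n$,*

$$
\inf_{\tilde\Sigma_{11}}\ \sup_{\mathcal P_H}\ \Pr\big\{|\tilde\Sigma_{11}-\Sigma_{11}|\ge c\rho_n\big\}\ge\frac13 .
$$

*This remains true if $S=I_r$, $\varsigma$ is diagonal, the noise is standard normal, and the estimator is also given the whole path of $W^*$.*

**Remark 2.** Three errors determine the rate. The loadings move during the memory $h$ of the recursion (3.1), which costs $h^{2H}$. Brownian sampling error in the recursion costs $\delta/h$. Microstructure noise adds a variance of order at most $1/(n\delta h)$ to the fast hedge, and this bound does not even tend to zero. However, the noise error is centered given the efficient prices, and Step 3 averages it down to $\{\Delta/(n\delta h)\}^{1/2}$. For $H\le1/3$, our choice of $h$ and $\delta$ makes all three errors equal to $\rho_n$.

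**Remark 3.** For $H<1/3$, the lower bound uses loadings that respond to past returns, as model (2.1) permits. We make no claim of optimality over the smaller class in which the loadings are independent of the Brownian motions.

## 4 Large volatility matrix estimation

Take $L=4\log p$ and define

$$
\hat\Gamma_{ij}=\sum_{m\ge0}\sum_{k\in\mathcal K_m}\mathcal T_{\alpha_1}\big(Z_0[g_ke_i]\,Z_1[g_ke_j]\big),\qquad \hat\Theta=\hat\Gamma-\hat\Sigma .
$$

For a sufficiently large constant $C_\varpi$, let

$$
\varpi_n=\begin{cases}C_\varpi(\log p)^{1/2}n^{-1/4},&H>1/3,\\ C_\varpi(\log p)^2\rho_n,&H\le1/3,\end{cases}
\qquad \hat\Sigma^{\rm th}_{ij}=\hat\Sigma_{ij}\mathbf 1(|\hat\Sigma_{ij}|\ge2\varpi_n).
$$

**Theorem 4.1.** *Assume (2.1)–(2.3) and Assumption 1, and let $n$ be large.*

*(a) With probability at least $1-p^{-1}$,*
$$
\|\hat\Sigma-\Sigma\|_{\max}\le\varpi_n,\qquad\|\hat\Theta-\Theta\|_{\max}\le\varpi_n .
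$$

*(b) Suppose that $\max_i\sum_j|\Sigma_{ij}|^{q_0}\le s_p$ for some $q_0\in[0,1)$, where $0^0=0$. On the same event,*
$$
\|\hat\Sigma^{\rm th}-\Sigma\|_2\le Cs_p\varpi_n^{1-q_0}.
$$
*If also $\Sigma\succeq K^{-1}I$ and $s_p\varpi_n^{1-q_0}\to0$, the same bound holds for $\|(\hat\Sigma^{\rm th})^{-1}-\Sigma^{-1}\|_2$.*

*(c) For $K\ge K_0$,*
$$
\inf_{\tilde\Sigma}\ \sup_{\mathcal P_H}\ \Pr\Big\{\|\tilde\Sigma-\Sigma\|_{\max}\ge c\max\big((\log p)^{1/2}n^{-1/4},\,\rho_n\big)\Big\}\ge\frac13 .
$$

**Remark 4.** For $H>1/3$, parts (a) and (c) match up to constants. The rates for $\Sigma$ and $\Sigma^{-1}$ then have the same dependence on $n$ and $\log p$ as those of Fan and Kim (2018, Theorem 4.1) for a fixed loading space. For $H\le1/3$, the two maximum-norm bounds differ by a factor of at most $(\log p)^2$.

### 4.1 Discussion on the tuning parameters

For every $H\ge1/3$ the scales are $h=n^{-3/8}$ and $\delta=n^{-5/8}$. Thus one estimator $\hat\Sigma$ covers constant, smooth and Itô loadings. For $H<1/3$ the scales depend on $H$, and we do not study adaptation. The estimator (3.2) does not use $K$, although the thresholding constant $C_\varpi$ does.

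## 5 Proofs

### 5.1 Proofs of Section 3: the upper bound

Write $\rho=\rho_n$ and $\mu=1/(n\delta^2)=n^{1/(6\bar H+2)}$. Let $\tau=C_1\kappa^{\bar H}\log p$ for a large constant $C_1$. Then $\tau\to0$, and for large $n$,

$$
n\delta\ge n^{1/4},\qquad \mu\le p,\qquad \rho\mu\ge1,\qquad \Delta\rho\mu=\rho^2,\qquad p^{-1/2}\le n^{-1/4}\le\rho\le\tau^2,\tag{5.1}
$$

$$
h\tau^2\le\kappa\rho,\qquad h\tau^2\le\Delta,\qquad \kappa\tau^4\le\rho^2 .\tag{5.2}
$$

The relations (5.1) follow by substitution. Each inequality in (5.2) has a power of $n$ to spare, which absorbs the powers of $\log p$. The reasons are, in order,
$$
(h/\kappa)^{1-2\bar H}\le Cn^{-1/24},\qquad 6\bar H^2-4\bar H+1>0,\qquad 12\bar H^2-5\bar H+1>0 .
$$

**Localization.** For $q\ge2/H$, dyadic chaining gives

$$
\Big\|\sup_{u\le x\le t}|\beta_i(x)-\beta_i(u)|\Big\|_{L^q}\le\sum_{j\ge0}2^{j/q}Kq(2^{-j}|t-u|)^H\le Cq|t-u|^H.\tag{5.3}
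$$

Stop $\beta$ at the first time that one of its columns has moved by $\tau$ over an interval of length at most $\kappa$. Apply (5.3) on each window with $q=8\log p$, followed by Markov's inequality and a union bound. For large $C_1$, stopping occurs with probability at most $p^{-4}$. By (5.3), the stopped process satisfies Assumption 1(c) with a larger constant. We may therefore replace $\beta$ by the stopped process in (2.1), and assume that

$$
\max_i|\beta_i(t)-\beta_i(u)|\le\tau\qquad\text{whenever }|t-u|\le\kappa .\tag{5.4}
$$

**Notation.** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noise up to time $t$. Then $X-X(0)$ is a $(\mathcal G_t)$-martingale. Let $\psi^{(s)}(t)=\psi(t_l)$ for $t\in(t_l,t_{l+4}]$ and $l\equiv s$. Summation by parts gives

$$
Z_s[\psi]=\bar Z_s[\psi]+\sum_{l\equiv s}\{\psi(t_{l-4})-\psi(t_l)\}^\top\varepsilon(t_l),\qquad \bar Z_s[\psi]=\int\psi^{(s)\top}dX.\tag{5.5}
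$$

A statistic built from one weight uses only ticks inside its span. Spans whose indices differ by at least three are disjoint. Martingale inequalities for sums over $k$ or $a$ will be applied separately to the three residue classes modulo 3.

By (5.1), every weight is within $Cn^{-1/4}$ of its step approximations. Put $\omega_a=f_a^{(2)}f_a^{(3)}$. The two functions

$$
\sum_{k\in\mathcal K_m}g_k^{(0)}g_k^{(1)}\qquad\text{and}\qquad\sum_{a\in\mathcal A_m}\omega_a\tag{5.6}
$$

are bounded and vanish outside $J_m$. They equal $1+O(n^{-1/4})$ on $J_m$, except on end pieces of length $O(\Delta)$. Hence each is within $C\kappa n^{-1/4}$ of the indicator of $J_m$ in $L^1(dt)$.

**Lemma 5.1.** *Let $(U_k)$ be a finite sequence adapted to $(\mathcal H_k)$, with $\sum_kE(U_k^2\mid\mathcal H_{k-1})\le V^2$ for a constant $V$. With probability at least $1-2e^{-L}$,*
$$
\Big|\sum_k\mathcal T_\alpha(U_k)-\sum_kE(U_k\mid\mathcal H_{k-1})\Big|\le2V^2/\alpha+\alpha L .
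$$

*Proof.* Put $x_k=\pm\mathcal T_\alpha(U_k)/\alpha$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_k\{x_k-E(x_k+x_k^2\mid\mathcal H_{k-1})\}$ is a supermartingale. Apply Markov's inequality, and use $|\mathcal T_\alpha(x)-x|\le x^2/\alpha$. ∎

**Lemma 5.2.** *Let $f$ be a slow or fast weight, with scale $b\in\{\Delta,\delta\}$ and span starting at $t_*$. Let the vectors $u,v$ and the scalars $x,y$ be $\mathcal G_{t_*}$-measurable, with $u^\top\gamma u\le x$ and $v^\top\gamma v\le y$ on the span. For $s\ne s'$, the product $U=Z_s[fu]\,Z_{s'}[fv]$ satisfies*
$$
E(U\mid\mathcal G_{t_*})=E\Big(\int f^{(s)}f^{(s')}u^\top\gamma v\,dt\ \Big|\ \mathcal G_{t_*}\Big),
$$
$$
E(U^4\mid\mathcal G_{t_*})^{1/2}\le Cb^2\Big(x+\frac{|u|^2}{nb^2}\Big)\Big(y+\frac{|v|^2}{nb^2}\Big).
$$
*The same holds with $\bar Z$ in place of $Z$, without the terms in $|u|^2$ and $|v|^2$.*

*Proof.* Given $\mathcal F_1\vee\mathcal G_{t_*}$, the two noise sums in (5.5) are independent and centered. The squared coefficients of the first sum add up to at most $C|u|^2/(nb)$. Its fourth moment is therefore at most $C|u|^4/(nb)^2$, and likewise for the second. Itô's isometry gives the mean. The Burkholder–Davis–Gundy (BDG) inequality gives $E(\bar Z_s[fu]^8\mid\mathcal G_{t_*})\le C(bx)^4$, and the Cauchy–Schwarz inequality completes the moment bound. ∎

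For $m\ge1$ and $t\in J_m$, write $T=m\kappa$ and define

$$
\Phi(t)=A^\top\gamma(t)A,\qquad d_i(t)=\Phi(t)^{-1}A^\top\gamma(t)w_i .
$$

Thus $d_i$ is the exposure left by the slow hedge. Also put

$$
D_i(t,u)=|\beta_i(t)-\beta_i(u)|+p^{-1/2}\|\beta(t)-\beta(u)\|_F .
$$

**Proposition 5.1.** *There are events $\mathcal E_m\in\mathcal G_{m\kappa}$ with $\Pr(\bigcap_m\mathcal E_m)\ge1-Cp^{-4}$ such that, on $\mathcal E_m$, for all $i,j$ and $t,u\in J_m$,*

$$
cI\preceq\Phi(t)\preceq CI,\qquad w_i^\top\gamma(t)w_i\le C,\qquad |d_i(t)|\le C\tau,\tag{5.7}
$$
$$
|w_i^\top\gamma w_j-d_i^\top\Phi d_j-\varsigma_{ij}|(t)\le Cp^{-1/2},\tag{5.8}
$$
$$
|d_i(t)-d_i(u)|\le C\{D_i(t,u)+p^{-1/2}\}.\tag{5.9}
$$

*Proof.* Apply Lemmas 5.1 and 5.2 to $\kappa\tilde\gamma_{ij}$, with $V^2=C\kappa\Delta$ and with $8\log p$ in place of $L$. With the stated probability, every $\tilde\gamma_{ij}$ in every window is within $C(\Delta\log p/\kappa)^{1/2}\le C\tau$ of
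$$
\kappa^{-1}\sum_{k\in\mathcal K_{m-1}}E\Big(\int g_k^{(0)}g_k^{(1)}\gamma_{ij}\,dt\ \Big|\ \mathcal G_{k\Delta}\Big).
$$
Using (5.4), replace $\beta(t)$ by $\beta(k\Delta)$ inside each expectation, and then $\beta(k\Delta)$ by $\beta(T)$ outside it. This gives
$$
\tilde\gamma=\beta(T)^\top\bar\Psi\beta(T)+N,\qquad cI\preceq\bar\Psi\preceq CI .
$$
Here $N$ is the sum of a matrix of spectral norm at most $2K$ and a matrix with entries $O(\tau)$. Hence $|Ne_i|\le C\tau p^{1/2}$ and $\|N\|_2\le C\tau p$.

By Weyl's inequality, the $r$ leading eigenvalues of $\tilde\gamma$ are at least $cp$. The entries of $\tilde\gamma$ are bounded, so the eigenvector equation yields
$$
|w_i-e_i|=|\hat V^\top e_i|\le Cp^{-1/2}.
$$
Next, $\hat V^\top(\tilde\gamma-N)\hat V\succeq cpI$, so the singular values of $\beta(T)A$ lie in $[c,C]$. Finally,
$$
0=\hat V^\top\tilde\gamma w_i=p^{1/2}\{\beta(T)A\}^\top\bar\Psi\beta(T)w_i+\hat V^\top Nw_i
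$$
and $|Nw_i|\le C\tau p^{1/2}$, so $|\beta(T)w_i|\le C\tau$. Let $\mathcal E_m$ be the event that these three conclusions hold for all $i$. By (5.4), the last two extend from $T$ to all $t\in J_m$.

Because $\|\varsigma\|_2\le K$, we have $A^\top\varsigma A=O(p^{-1})$, $A^\top\varsigma w_i=O(p^{-1/2})$ and $w_i^\top\varsigma w_j=\varsigma_{ij}+O(p^{-1/2})$. Consequently,
$$
\Phi=(\beta A)^\top\Psi(\beta A)+O(p^{-1}),\qquad d_i=(\beta A)^{-1}\beta w_i+O(p^{-1/2}).
$$
This proves (5.7) and (5.8). The leading term of $d_i$ does not involve $\Psi$, and the increments of $\beta A$ and $\beta w_i$ are at most $CD_i(t,u)$. This proves (5.9). ∎

In the next two propositions we fix $m$ and work on $\mathcal E_m$. Expectations and $L^q$ norms are conditional on $\mathcal G_T$, and $E_a$ denotes expectation given $\mathcal G_{a\delta}$. Let $\bar\xi_{i,a}$ and $\bar G_{i,a}$ be defined by (3.1) with $\bar Z$ in place of $Z$, keeping the same $A$ and $w_i$. To measure the movement of $d_i$, set

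$$
\tilde d_i(t)=\frac1h\int_{t-h}^td_i(u\vee T)\,du,\qquad R_{i,m}=\int_{J_m}\big(|d_i-\tilde d_i|^2+h^2|\tilde d_i'|^2\big)\,dt .
$$

The process $\tilde d_i$ is adapted and absolutely continuous.

**Proposition 5.2.** *For all $i,j$ and all indices $a$ reached by the recursion,*

$$
\|\xi_{i,a}\|_{L^4}^2\le C\rho\mu,\qquad\|\bar\xi_{i,a}\|_{L^4}^2\le C\tau^2.\tag{5.10}
$$

*Moreover, with sums over $a\in\mathcal A_m$,*

$$
E\sum_a\int\omega_a|d_i-\bar\xi_{i,a}|^2dt\le C(\kappa\rho+ER_{i,m}),\tag{5.11}
$$
$$
\Big|E\sum_a\int\omega_a\big\{\bar\xi_{i,a}^\top\Phi(d_j-\bar\xi_{j,a})+\bar\xi_{j,a}^\top\Phi(d_i-\bar\xi_{i,a})\big\}dt\Big|\le C\kappa\rho.\tag{5.12}
$$

*Proof.* We omit the index $i$ where possible. The symmetric matrix $\Phi_a=\delta^{-1}E_a\int\omega_a\Phi\,dt$ has eigenvalues in $[c,C]$. Lemma 5.2, together with $\|A\|_2^2=1/p$ and $\mu\le p$, gives
$$
E_aG_a=E_a\int\omega_a\Phi(d-\xi_a)\,dt,\qquad\|G_a\|_{L^4}^2\le C\delta^2(\mu+\|\xi_a\|_{L^4}^2).\tag{5.13}
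$$
The same holds for $\bar G_a$ and $\bar\xi_a$, with $1$ in place of $\mu$.

*Moments.* For vectors $x$ and $y$,
$$
|x+y|^4\le|x|^4+4|x|^2x^\top y+8|x|^2|y|^2+3|y|^4 .
$$
Thus $\|x+y\|_{L^4}^2\le\|x\|_{L^4}^2+4\|y\|_{L^4}^2$ whenever $E(y\mid x)=0$. Take $x=E_a\xi_{a+3}=(I-\rho\Phi_a)\xi_a+O(\rho\tau)$ and $y=\xi_{a+3}-x$. Since $\rho\to0$,
$$
\begin{aligned}
\|\xi_{a+3}\|_{L^4}^2&\le\{(1-c\rho)\|\xi_a\|_{L^4}+C\rho\tau\}^2+C\rho^2(\mu+\|\xi_a\|_{L^4}^2)\\
&\le(1-c'\rho)\|\xi_a\|_{L^4}^2+C\rho(\tau^2+\rho\mu).
\end{aligned}
$$
Induction gives the bound $C(\tau^2+\rho\mu)$ for $\xi_a$, and likewise $C(\tau^2+\rho)$ for $\bar\xi_a$. With (5.1), this proves (5.10). In particular, $E|\bar G_a|^2\le C\delta^2$.

*Tracking.* Let $y_a=\bar\xi_a-\tilde d(a\delta)$. Let $\delta r_a$ be the integral of $|d-\tilde d|^2+h^2|\tilde d'|^2$ over the span of $f_a$, so that $\delta\sum_ar_a\le3R_{i,m}$. On this span $\tilde d$ varies by at most $C\rho r_a^{1/2}$. We have
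$$
\begin{aligned}
y_{a+3}={}&(I-\rho\Phi_a)y_a+h^{-1}(\bar G_a-E_a\bar G_a)\\
&+h^{-1}E_a\int\omega_a\Phi\{d-\tilde d(a\delta)\}dt-\{\tilde d((a+3)\delta)-\tilde d(a\delta)\}.
\end{aligned}
$$
The first two terms are orthogonal, and the second has $L^2$ norm at most $C\rho$. The last two have $L^2$ norm at most $C\rho(Er_a)^{1/2}$. By Young's inequality,
$$
E|y_{a+3}|^2\le(1-c\rho)E|y_a|^2+C\rho(\rho+Er_a).
$$
The three initial values are $O(\tau)$. Summing over $a$ and multiplying by $h=\delta/\rho$, we obtain
$$
\delta\sum_aE|y_a|^2\le C(h\tau^2+\kappa\rho+ER_{i,m}).
$$
Since $\int\omega_a|d-\bar\xi_a|^2dt\le C\delta(|y_a|^2+r_a)$, (5.11) follows from (5.2).

*Orthogonality.* By (5.13), the expectation in (5.12) equals
$$
\sum_aE(\bar\xi_{i,a}^\top\bar G_{j,a}+\bar\xi_{j,a}^\top\bar G_{i,a})
=h\sum_aE(\bar\xi_{i,a+3}^\top\bar\xi_{j,a+3}-\bar\xi_{i,a}^\top\bar\xi_{j,a})-\frac1h\sum_aE\,\bar G_{i,a}^\top\bar G_{j,a}.
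$$
The first sum on the right telescopes and contributes $O(h\tau^2)$. The second contributes $O(\kappa\delta/h)$. Both are $O(\kappa\rho)$. ∎

**Proposition 5.3.** *We have $EQ_{ij,m}^2\le C\kappa\rho^2$ and*
$$
\Big|EQ_{ij,m}-E\int_{J_m}d_i^\top\Phi d_j\,dt\Big|\le C(\kappa\rho+ER_{i,m}+ER_{j,m}).
$$

*Proof.* Put
$$
\omega_a'=(f_a^{(1)})^2\sum_{k\in\mathcal K_m}g_k^{(0)}g_k^{(1)},\qquad u_a=\int\omega_a'\Phi d_i\,dt,\qquad\nu_a=\xi_{j,a}-\bar\xi_{j,a}.
$$
Then $|u_a|\le C\delta\tau$. Also, $\omega_a'-\omega_a$ is $O(n^{-1/4})$ on the span of $f_a$ and zero elsewhere. Decompose
$$
\sum_kZ_0[g_kw_i]\,Z_1[g_kA\xi_j]=\sum_kN_k+\sum_au_a^\top\nu_a+\sum_au_a^\top\bar\xi_{j,a},\tag{5.14}
$$
where
$$
N_k=Z_0[g_kw_i]\,Z_1[g_kA\xi_j]-\int g_k^{(0)}g_k^{(1)}d_i^\top\Phi\,\xi_j^{(1)}dt .
$$

*The first sum.* The process $\xi_j^{(1)}$ is predictable, and it does not involve the noise of classes 0 and 1 inside $J_m$. Integrating out that noise and using Itô's isometry gives $E(N_k\mid\mathcal G_{k\Delta})=0$.

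By (5.10), $g_k\xi_j$ has squared $L^4$ norm at most $C\rho\mu$ at each time. Its increments over four ticks have squared $L^4$ norm at most $C\rho\mu/(n\delta)^2$. Apply the BDG and Minkowski inequalities to the two parts of (5.5):
$$
\|Z_1[g_kA\xi_j]\|_{L^4}^2\le C\rho\mu\Big\{\Delta+\frac{n\Delta}{p(n\delta)^2}\Big\}\le C\Delta\rho\mu .
$$
Also $\|Z_0[g_kw_i]\|_{L^4}^2\le C\Delta$, so $EN_k^2\le C\Delta^2\rho\mu$. Hence the first sum is centered, with second moment at most $C\kappa\Delta\rho\mu=C\kappa\rho^2$.

*The second sum.* Let $\mathcal H_a=\mathcal F_1\vee\mathcal G_{a\delta}$. The noise variables of classes 2 and 3 are independent and centered, so
$$
E(\nu_{a+3}\mid\mathcal H_a)=B_a\nu_a,\qquad B_a=I-h^{-1}\bar Z_2[f_aA]\,\bar Z_3[f_aA]^\top .
$$
All $B_a$ and $u_a$ are measurable with respect to $\mathcal F_1\vee\mathcal G_T$, and the initial values of $\nu_a$ are zero. The second sum is therefore centered.

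For any $\mathcal G_{a\delta}$-measurable vector $x$, Lemma 5.2 gives
$$
E_a|B_ax|^2\le|(I-\rho\Phi_a)x|^2+C\rho^2|x|^2\le(1-c\rho)|x|^2 .
$$
For $a'=a+3l$, condition first on $\mathcal H_a$ and then iterate this contraction:
$$
\big|E(u_{a'}^\top\nu_{a'}\;u_a^\top\nu_a)\big|=\big|E(u_{a'}^\top B_{a'-3}\cdots B_a\nu_a\;u_a^\top\nu_a)\big|\le C\delta^2\tau^2(1-c\rho)^{l/2}\rho\mu .
$$
Summing within each residue class bounds the second moment by $C\kappa h\tau^2\rho\mu$. By (5.1) and (5.2), this is at most $C\kappa\rho^2$.

*The third sum.* By (5.10) and (5.2), its second moment is at most $C\kappa^2\tau^4\le C\kappa\rho^2$. The same bounds hold with $i$ and $j$ exchanged, so $EQ_{ij,m}^2\le C\kappa\rho^2$.

Only the third sum contributes to the mean. Therefore
$$
EQ_{ij,m}=\frac12E\sum_a\int\omega_a\big(d_i^\top\Phi\bar\xi_{j,a}+d_j^\top\Phi\bar\xi_{i,a}\big)dt+O(\kappa n^{-1/4}).
$$
With $z_i=d_i-\bar\xi_{i,a}$, we have the identity
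$$
d_i^\top\Phi d_j-\tfrac12\big(d_i^\top\Phi\bar\xi_{j,a}+d_j^\top\Phi\bar\xi_{i,a}\big)=z_i^\top\Phi z_j+\tfrac12\big(\bar\xi_{i,a}^\top\Phi z_j+\bar\xi_{j,a}^\top\Phi z_i\big).
$$
Multiply by $\omega_a$, integrate, sum over $a$ and take expectations. The right side is controlled by (5.11) and (5.12). On the left, replacing $\sum_a\omega_a$ by the indicator of $J_m$ in the first term costs $O(\kappa n^{-1/4})$, as noted after (5.6). ∎

**Proof of Theorem 3.1.** Expectations are now unconditional. Multiply the terms of window $m$ in (3.2) by $\mathbf 1(\mathcal E_m)$. This leaves the estimator unchanged on $\bigcap_m\mathcal E_m$. The bounds below hold on that event, outside a set of probability $Ce^{-L}$.

For the first part of (3.2), apply Lemmas 5.1 and 5.2 with $V^2=C\Delta$. The integrals in the conditional means are $O(\Delta)$, so Azuma's inequality removes the conditional expectations at a cost of $C(L\Delta)^{1/2}$. Using the approximation after (5.6), we get
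$$
\Big|\sum_{m\ge1}\sum_{k\in\mathcal K_m}\mathcal T_{\alpha_1}\big(Z_0[g_kw_i]Z_1[g_kw_j]\big)-\sum_{m\ge1}\int_{J_m}w_i^\top\gamma w_j\,dt\Big|\le CL^{1/2}n^{-1/4}.\tag{5.15}
$$

For the second part, apply Lemma 5.1 across windows with $V^2=C\rho^2$, and use Proposition 5.3. The integrals $\int_{J_m}d_i^\top\Phi d_j\,dt$ are $O(\kappa\tau^2)$. Azuma's inequality removes their conditional expectations at a cost of $C(L\kappa)^{1/2}\tau^2\le CL^{1/2}\rho$. Thus
$$
\Big|\sum_{m\ge1}\mathcal T_{\alpha_2}(Q_{ij,m})-\sum_{m\ge1}\int_{J_m}d_i^\top\Phi d_j\,dt\Big|\le C(L^{1/2}\rho+R_i+R_j),\tag{5.16}
$$
where $R_i=\sum_m\mathbf 1(\mathcal E_m)E(R_{i,m}\mid\mathcal G_{m\kappa})$. By (5.9), on $\mathcal E_m$,
$$
R_{i,m}\le C\int_{J_m}\Big\{D_i(t,(t-h)\vee T)^2+\frac1h\int_{t-h}^tD_i(t,u\vee T)^2du+\frac1p\Big\}dt .
$$
Assumption 1(c) and the inequalities of Minkowski and Jensen give $\|R_i\|_{L^q}\le C(q^2h^{2H}+p^{-1})$. Markov's inequality with $q=L$ shows that $R_i\le C(L^2h^{2H}+p^{-1})$ with probability at least $1-e^{-L}$.

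Combine (5.15) and (5.16), and apply (5.8). The omitted window $J_0$ contributes at most $K\kappa$ to $\Sigma_{ij}$. Since $\kappa+p^{-1/2}\le2\rho$, the theorem follows. ∎

### 5.2 Proofs of Section 3: the lower bound

**Proof of Theorem 3.2.** Start from a baseline model with $X(0)=0$, $S=I_r$, $\varsigma=2I$ and standard normal noise. Its loadings are constant and cycle through the coordinate vectors of $\mathbb R^r$, with asset 1 loading on $F=W_1^*$. We change only asset 1.

Give $W^*$ to the estimator. Conditionally on $W^*$, the other assets are independent of asset 1 and their law is unchanged. It suffices to compare the laws, given $F$, of
$$
\big(U(t_l)+\varepsilon_1(t_l)\big)_{1\le l\le n},\qquad U=X_1-F .
$$

*Step 1: whitening.* Let $C_*=(t_l\wedge t_{l'})_{l,l'\le n}+I_n$, and multiply the observation vector by $C_*^{-1/2}$. Its signal part becomes $\int_0^1\mathbf k\,dU$, where
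$$
\mathbf k(t)=C_*^{-1/2}\big(\mathbf 1(t\le t_l)\big)_{1\le l\le n}.
$$
Note that $\mathbf k(t)=0$ for $t>1$. Put $\mathbf G=\mathbf k\mathbf k^\top$. Then
$$
\int_0^1\mathbf G\,dt\preceq I,\qquad|\mathbf k(t)-\mathbf k(u)|^2\le n|t-u|+1,\qquad|\mathbf k(t)|^2\le6n^{1/2}.\tag{5.17}
$$
The first two bounds hold because $C_*$ dominates each of its two summands. For the third, average $\mathbf k$ over $[t,t+n^{-1/2}]$. The first bound shows that the average has squared norm at most $n^{1/2}$. The second shows that its squared distance from $\mathbf k(t)$ is at most $n^{1/2}+1$.

If $V_0,V_1\succeq I$ and $\mathbf D=V_1-V_0$, the two Kullback–Leibler divergences between $N(0,V_0)$ and $N(0,V_1)$ add up to $\frac12\operatorname{tr}(V_0^{-1}\mathbf DV_1^{-1}\mathbf D)$. With Pinsker's inequality, this gives
$$
\mathrm{KL}\le\tfrac12\|\mathbf D\|_F^2,\qquad\mathrm{TV}\le\tfrac12\|\mathbf D\|_F.\tag{5.18}
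$$

Changing $\varsigma_{11}$ from $2$ to $2+v$ gives $\mathbf D=v\int_0^1\mathbf G\,dt$. By (5.17),
$$
\|\mathbf D\|_F^2\le v^2\int_0^1|\mathbf k|^2dt\le6v^2n^{1/2}.\tag{5.19}
$$
For $v=n^{-1/4}/4$ the total variation distance is below $1/3$. Every test between the two models then errs with probability at least $1/3$ under one of them. This proves the theorem for $H\ge1/3$.

*Step 2: a loading with feedback.* Let $H<1/3$. For a small constant $c_0\in(0,1)$, redefine
$$
h=c_0n^{-3/(12H+4)},\qquad v=h^{2H},\qquad\delta=vh .
$$
For large $n$ we have $1/n\le\delta\le h$. The constants below do not depend on $c_0$. Define functionals of $F$ by
$$
d\psi_t=-\phi_t\,dt+dF_t,\qquad\psi_0=0,\qquad\phi_t=\psi_t/\delta,\qquad\lambda_t=v\phi_t^2+1/h .
$$
The variable $\psi_t$ is centered normal with variance at most $\delta/2$, so $\|\lambda_t\|_{L^q}\le Cq/h$.

Take Brownian motions $B_1,B_2,B_3$ and a variable $b_0\sim N(0,v)$, independent of each other and of everything else. Let
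$$
db_t=-\lambda_tb_t\,dt-v\phi_t\,dB_{1,t}+(2v\lambda_t-v^2\phi_t^2)^{1/2}dB_{2,t},
$$
$$
dU_t=b_t\,dF_t+dB_{1,t}+dB_{3,t}.\tag{5.20}
$$
Asset 1 now has loading $1+b_t$ on $F$. Its idiosyncratic Brownian motion is $W_1=(B_1+B_3)/\sqrt2$, and $\Sigma_{11}=2$.

Given $F$, the process $b$ is centered Gaussian with covariance $v\exp(-\int_u^t\lambda)$ for $u\le t$. Hence
$$
\|b_t-b_u\|_{L^q}\le Cq\,v^{1/2}\min(1,|t-u|/h)^{1/2}\le Cq\min(v^{1/2},|t-u|^H),
$$
with an absolute constant $C$. The last expression is at most $Cqv^{1/4}|t-u|^{H/2}$. Chaining as in (5.3) shows that $\Pr(\sup_t|b_t|>1)\to0$.

Let Model 1 be (5.20) with $\mathcal T_1(b_t)$ in place of $b_t$. It belongs to $\mathcal P_H$ for $K\ge K_0(r)$. Its law is within $o(1)$ of that of (5.20) in total variation, so we continue with (5.20).

*Step 3: the covariance given the factor.* Put $\mathbf x_t=\int_0^t\mathbf k\,dU$. Given $F$, the vector $\mathbf x_1$ is centered Gaussian. Indeed, along a subsequence it is the almost sure limit of Riemann sums that are linear in the conditionally Gaussian process $(b,B_1,B_3)$.

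For square-integrable progressive integrands $\eta$,
$$
E\Big(\int\eta\,dF\ \Big|\ F\Big)=\int E(\eta_t\mid F)\,dF_t,\qquad E\Big(\int\eta\,dB_j\ \Big|\ F\Big)=0,
$$
and $E(\eta_t\mid F)$ depends only on $F$ up to time $t$. These rules are immediate for step integrands and extend by isometry.

Let $\mathbf y_t=v^{-1}E(b_t\mathbf x_t\mid F)$. Apply the rules to Itô's formula for $b_t\mathbf x_t$ and for $\mathbf x_t\mathbf x_t^\top$, using $E(b_t^2\mid F)=v$ and $d[b,U]_t=-v\phi_t\,dt$. We obtain
$$
d\mathbf y=-\lambda\mathbf y\,dt+\mathbf k\,(dF-\phi\,dt)=-\lambda\mathbf y\,dt+\mathbf k\,d\psi,\qquad \mathbf y_0=0,
$$
$$
E(\mathbf x_1\mathbf x_1^\top\mid F)=(2+v)\int_0^1\mathbf G\,dt+v\int_0^1(\mathbf k\mathbf y^\top+\mathbf y\mathbf k^\top)\,dF.\tag{5.21}
$$
The first term is exactly what an idiosyncratic variance of $2+v$ would produce. The feedback has replaced $dF$ by $d\psi$ in the equation for $\mathbf y$. This removes the low frequencies, which are the ones visible through the noise.

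*Step 4: a bound on $\mathbf y$.* For a bounded deterministic function $\mathbf u$ on $[0,\infty)$, let $y[\mathbf u]$ solve $dy=-\lambda y\,dt+\mathbf u\,d\psi$ with $y_0=0$. Define
$$
\bar{\mathbf u}_s=\delta^{-1}\int_s^\infty e^{-(x-s)/\delta}\mathbf u_x\,dx .
$$
Since $\bar{\mathbf u}'=(\bar{\mathbf u}-\mathbf u)/\delta$, the process $z=y[\mathbf u]-\bar{\mathbf u}\psi$ satisfies
$$
dz=-\lambda(z+\bar{\mathbf u}\psi)\,dt+(\mathbf u-\bar{\mathbf u})\,dF .
$$
As $\lambda\ge1/h$, the drift of $|z|^2$ is at most $-|z|^2/h+\lambda\psi^2|\bar{\mathbf u}|^2+|\mathbf u-\bar{\mathbf u}|^2$. Also $E(\lambda_s\psi_s^2)\le C\delta/h$. Itô's formula for $e^{t/h}|z_t|^2$, with localization and Fatou's lemma, yields
$$
E|y[\mathbf u]_t|^2\le C\delta|\bar{\mathbf u}_t|^2+C\int_0^te^{-(t-s)/h}\Big\{\frac\delta h|\bar{\mathbf u}_s|^2+|\mathbf u_s-\bar{\mathbf u}_s|^2\Big\}ds .
$$

Fix $t$ and take $\mathbf u=\mathbf k-\mathbf k(t)$. By (5.17), $|\bar{\mathbf u}_s|^2\le Cn(t-s+\delta)$ and $|\mathbf u_s-\bar{\mathbf u}_s|^2\le Cn\delta$ for $s\le t$. Let $\zeta=y[1]$ be the scalar solution with $\mathbf u\equiv1$. By linearity,
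$$
E|\mathbf y_t-\mathbf k(t)\zeta_t|^2\le Cn\delta h.\tag{5.22}
$$
Moreover, $\zeta_t=\psi_t-\int_0^t\lambda_s\psi_s\exp(-\int_s^t\lambda)\,ds$. Minkowski's inequality and $\lambda\ge1/h$ give
$$
\|\zeta_t\|_{L^q}\le C_q\delta^{1/2}.\tag{5.23}
$$

*Step 5: a matching model with constant loadings.* Let $M_t=\int_0^t\zeta\,dF$, with $M_t=0$ for $t\le0$, and put $\chi_t=2(M_t-M_{t-h})/h$. Model 0 has the baseline loadings and
$$
\varsigma_{11}(t)=2+v+v\,\mathcal T_{1/2}(\chi_t).
$$
It belongs to $\mathcal P_H$, and it satisfies $\Sigma_{11}\ge2+v/2$ surely.

Apply the BDG inequality and (5.23) on consecutive intervals of length $h$. For fixed $q>1/H$,
$$
\Pr\Big(\sup_t|\chi_t|>\tfrac12\Big)\le C_qh^{-1}(\delta/h)^{q/2}=C_qh^{qH-1}\to0 .
$$
Outside this $F$-measurable event, the whitened signal in Model 0 is conditionally centered Gaussian with covariance
$$
\int_0^1(2+v+v\chi_t)\mathbf G\,dt=(2+v)\int_0^1\mathbf G\,dt+2v\int_0^1\bar{\mathbf G}\zeta\,dF,\qquad\bar{\mathbf G}(t)=\frac1h\int_t^{t+h}\mathbf G\,ds .
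$$
The equality is the stochastic Fubini theorem.

*Step 6: comparison.* Subtracting the last display from (5.21) leaves
$$
\mathbf D=v\int_0^1\big\{\mathbf k(\mathbf y-\mathbf k\zeta)^\top+(\mathbf y-\mathbf k\zeta)\mathbf k^\top\big\}dF+2v\int_0^1(\mathbf G-\bar{\mathbf G})\zeta\,dF .
$$
By (5.17), $\|\mathbf G-\bar{\mathbf G}\|_F^2\le Cn^{3/2}h$. Itô's isometry, (5.22) and (5.23) give
$$
E\|\mathbf D\|_F^2\le Cv^2n^{3/2}\delta h=Cn^{3/2}h^{6H+2}=Cc_0^{6H+2}.
$$

In both models, the conditional covariance of the whitened observations dominates $I$. For Model 0 this holds because $\varsigma_{11}\ge1$. For (5.20) it holds because $B_3$ and the noise are independent of the remaining terms. By (5.18), the total variation distance between Models 0 and 1 is at most $Cc_0^{3H+1}+o(1)$, which is below $1/3$ for small $c_0$ and large $n$.

The values of $\Sigma_{11}$ in the two models differ by at least $v/2$. Comparing an estimator with $2+v/4$ defines a test between them. Under one of the models, the estimation error is therefore at least $v/4=c\rho_n$ with probability at least $1/3$. ∎

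### 5.3 Proofs of Section 4

**Proof of Theorem 4.1.** For (a), apply Theorem 3.1 with $L=4\log p$ and take a union bound over the entries. If $H>1/3$, then $L^2h^{2H}=n^{-3H/4+o(1)}=o(n^{-1/4})$. If $H\le1/3$, then $h^{2H}=\rho_n$. This gives the bound for $\hat\Sigma$. The proof of (5.15), with $e_i$ in place of $w_i$, gives $\|\hat\Gamma-\Gamma\|_{\max}\le C(\log p)^{1/2}n^{-1/4}$, and hence the bound for $\hat\Theta$. The total failure probability is at most $Cp^{-2}\le p^{-1}$.

For (b), we use the thresholding argument of Bickel and Levina (2008). On the event in (a), a retained entry has $|\Sigma_{ij}|\ge\varpi_n$ and a deleted entry has $|\Sigma_{ij}|\le3\varpi_n$. In either case,
$$
|\hat\Sigma^{\rm th}_{ij}-\Sigma_{ij}|\le3\min(|\Sigma_{ij}|,\varpi_n)\le3|\Sigma_{ij}|^{q_0}\varpi_n^{1-q_0}.
$$
The spectral norm of a symmetric matrix is at most its largest absolute row sum, which gives the first claim. Under the additional conditions, $\hat\Sigma^{\rm th}\succeq(2K)^{-1}I$ for large $n$. The identity $(\hat\Sigma^{\rm th})^{-1}-\Sigma^{-1}=(\hat\Sigma^{\rm th})^{-1}(\Sigma-\hat\Sigma^{\rm th})\Sigma^{-1}$ gives the second.

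For (c), the term $\rho_n$ comes from Theorem 3.2. For the other term, change the baseline model to $\varsigma=2I+ve_je_j^\top$, $j=1,\dots,p$, with $v=\frac14(\log p)^{1/2}n^{-1/4}$. These $p$ targets are $v$ apart in the maximum norm. By (5.18) and (5.19), each model has divergence at most $3v^2n^{1/2}=\frac3{16}\log p$ from the baseline. By Fano's inequality, any rule for identifying $j$ has maximal error probability at least $1-\frac3{16}-\log2/\log p$. This exceeds $1/3$ for large $n$. ∎

## References

Aït-Sahalia, Y., Kalnina, I. and Xiu, D. (2020). High-frequency factor models and regressions. *Journal of Econometrics* 216, 86–105.

Aït-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. *Journal of Econometrics* 201, 384–399.

Andersen, T. G., Thyrsgaard, M. and Todorov, V. (2021). Recalcitrant betas: Intraday variation in the cross-sectional dispersion of systematic risk. *Quantitative Economics* 12, 647–682.

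Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48, 1148–1185.

Chen, D., Mykland, P. A. and Zhang, L. (2020). The five trolls under the bridge: Principal component analysis with asynchronous and noisy high frequency data. *Journal of the American Statistical Association* 115, 1960–1977.

Chen, R. Y. (2024). "Sound and fury": Nonlinear functionals of volatility matrix in the presence of jump and noise. arXiv:2404.00606.

Fan, J. and Kim, D. (2018). Robust high-dimensional volatility matrix estimation for high-frequency factor model. *Journal of the American Statistical Association* 113, 1268–1283.

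Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B* 75, 603–680.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Kailath, T. (1968). An innovations approach to least-squares estimation, Part I. *IEEE Transactions on Automatic Control* 13, 646–655.

Kong, X.-B. (2018). On the systematic and idiosyncratic volatility with large panel high-frequency data. *Annals of Statistics* 46, 1077–1108.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

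Shin, M., Kim, D. and Fan, J. (2023). Adaptive robust large volatility matrix estimation based on high-frequency financial data. *Journal of Econometrics* 237, 105514.

Widrow, B. and Hoff, M. E. (1960). Adaptive switching circuits. *IRE WESCON Convention Record* 4, 96–104.
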